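\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,setspace}
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\onehalfspacing
\title{The price of calibrating cyber-risk against a strategic botnet}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the cyber-security game of Han and Choi with many suspects, an unknown attack probability, and no access to inspection results. The defender wants to match, at every attack probability, the false alarm rate of an informed defender who meets a given damage target. We ask by what factor his worst-case damage must exceed the target as the number of suspects grows. The largest such factor over all targets depends only on the maximal signal-to-noise ratio $\kappa$ of one attacker. It equals $1$ if $\kappa^2\le 2\sqrt5-4$, exceeds $1$ if $\kappa^2>8$, and is $c_*\sqrt{\log\kappa}+O(1)$ as $\kappa\to\infty$, where $c_*=\max_{d>0}(1-e^{-d})/\sqrt d\approx0.638$. In the first regime we also obtain the exact limiting minimax regret for the original cost of the game.
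\end{abstract}

\section{Introduction}

A security manager who watches a large network must decide how much suspicious traffic to tolerate from each user. If infected hosts are rare, each can be given a long leash at little total cost. If they are common, the same policy leaks a great deal of data. The manager therefore has to calibrate the attack probability. However, the traffic used for this purpose is partly produced by the opponent. A bot herder can leave bots dormant, let the manager settle on a low estimate, and wake them later.

Han and Choi \cite{HC} model long-term data theft as a game in which a hidden attacker controls the drift of a Brownian signal, and a defender chooses when to block the suspect at the risk of a false alarm. They solve the game explicitly for a known attack probability. They also give an unbiased estimator of that probability which needs no inspection results. The estimator presumes that every attacker follows the equilibrium strategy. In this paper, we ask how well \emph{any} method of calibration without inspection results can perform when the attackers are coordinated and respond to the method.

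Games with a hidden controller and a known prior are also studied in \cite{AS,ELO,HCCLW}. Learning an unknown proportion from many parallel decision problems goes back to Robbins \cite{Rob}. For unspecified alternatives, it is well known that the proportion can in general only be bounded from below \cite{GW,MR}. Chen and Li \cite{CL} find optimal rules for deactivating parallel data streams with a known prior and non-strategic changes. Strategic opponents appear in Byzantine change detection \cite{FBL} and in scaling laws for covert botnet traffic \cite{Ram}, which concern a single global alarm. Sun and Wang \cite{SW} use indistinguishable instances to prove a linear regret bound for learning under hidden Byzantine attacks. Our lower bounds also rest on indistinguishability, and they resemble the logarithmic price of adaptation in nonparametric estimation \cite{Lep}. To our knowledge, the price of an unknown attack probability in the game of \cite{HC} has not been determined before.

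We fix a target for the expected damage per user, as a cyber-insurance contract might do. A defender who knows the attack probability meets the target with the fewest false alarms by using a threshold rule of \cite{HC}. We require an uninformed defender to match this false alarm rate at every attack probability, in the limit of many suspects. The \emph{price of calibration} is the factor by which he must then overshoot the target, taken at the worst target. It depends only on $\kappa=M/(\sigma\sqrt r)$, where $M$ bounds the attack intensity, $\sigma$ is the noise level, and $r$ is the termination rate.

Our main result is that the price equals $c_*\sqrt{\log\kappa}+O(1)$ for large $\kappa$. The lower bound comes from a herder who wakes her bots in geometrically growing waves, and a multiscale blocking rule matches it. In contrast, calibration is free when $\kappa^2\le2\sqrt5-4$: one defense asymptotically matches the informed defender at all attack probabilities and against all attacks. This is impossible when $\kappa^2>8$, which includes every industry calibrated in \cite{HC}. For the original cost of the game, we prove an explicit positive lower bound on the regret per suspect, and show that it is asymptotically exact when $\kappa^2\le2\sqrt5-4$.

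Section 2 sets up the model. Section 3 describes the informed defender and states the main theorem, which is proved in Section 4. Section 5 treats minimax regret, and Section 6 lists what remains open.

\section{The Model}

There are $N$ suspects. Suspect $i$ is a bot ($\theta^i=1$) with probability $x\in[0,1]$ and is innocent ($\theta^i=0$) otherwise. Its signal is
\[
dY^i_t=\theta^i\Delta^i_t\,dt+\sigma\,dW^i_t,\qquad Y_0^i=0,\qquad 0\le\Delta_t^i\le M,
\]
where $W^i$ is a standard Brownian motion. The suspect leaves at an exponential time $T^i$ of rate $r$. A uniform variable $\omega^i$ on $(0,1)$ allows the defender to randomize. All the $\theta^i,W^i,T^i,\omega^i$ are independent.

A \emph{defense} is a nonanticipative rule that chooses blocking times $\tau^1,\dots,\tau^N$. Its information at time $t$ is $(\omega^k,Y^k_s,T^k\wedge s)_{s\le t,\,k\le N}$. The defender knows $M,\sigma,r$, but he does not know $x$ and never observes the types. An \emph{attack} is a family $(\Delta^i)$ that is progressively measurable in a filtration in which the $W^i$ are independent Brownian motions, the $T^i$ have intensity $r$, and the $\theta^i,\omega^i$ are known at time zero. Thus the herder may randomize, coordinate her bots, and react to the whole past. She knows $x$ and the defense. The damage and the false alarms per suspect are
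\[
D=\frac1N\sum_{i=1}^N\E\Big[\theta^i\int_0^{\tau^i\wedge T^i}\Delta^i_t\,dt\Big],\qquad
F=\frac1N\sum_{i=1}^N\PP(\theta^i=0,\ \tau^i<T^i).
\]
With false alarm cost $l>0$, the defender's cost in \cite{HC} is $D+lF$. Measuring time in units of $1/r$ and data in units of $\sigma/\sqrt r$, we assume from now on that
\[
r=\sigma=1,\qquad M=\kappa .
\]

A \emph{rule} is a stopping time $\tau$ based on the data $(\omega,Y)$ of one suspect. We write $\PP_0$ for the law of an innocent suspect, and $\PP_1$ for the law of a bot using the intensity under discussion. The false alarm probability of a rule is $\PP_0(\tau<T)=\E_0[e^{-\tau}]$. The value of a bot that is dormant until time $t$ is
\[
v_t(\tau)=\sup\Big\{\E_1\int_0^\tau e^{-s}\Delta_s\,ds:\ 0\le\Delta\le\kappa,\ \Delta=0\text{ on }[0,t)\Big\}.
\]
For $v\in[0,\infty]$, let
\[
\beta(v)=\inf\{\E_0[e^{-\tau}]:\ v_0(\tau)\le v\}.
\]
As we check in Section 3, for a defender who knows $x$ and must ensure $D\le R$, the smallest worst-case value of $F$ is $(1-x)\beta(R/x)$.

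\begin{definition}\label{def}
Given a target $R>0$, a number $L$ is attainable if, for every $\varepsilon>0$ and all sufficiently large $N$, there is a defense such that
\begin{equation}\label{goal}
D\le L+\varepsilon,\qquad F\le(1-x)\beta(R/x)+\varepsilon
\end{equation}
for every $x\in[0,1]$ and every attack. Let $L(R)$ be the infimum of the attainable numbers. The price of calibration is $\Gamma(\kappa)=\sup_{R>0}L(R)/R$.
\end{definition}

\section{The Price of Calibration}

\subsection{The Informed Defender}

We recall the equilibrium in \cite[Proposition 3.2, Theorem 3.3 and Proposition 4.1]{HC}. For each $l>0$, there are a threshold $p\in(0,1)$, a Lipschitz intensity $\alpha:[0,1]\to(0,\kappa]$, and value functions $V_l,U_l$. For a prior $x\in(0,1)$, the suspicion level solves
\[
dq_t=q_t(1-q_t)\alpha(q_t)\big(dY_t-q_t\alpha(q_t)dt\big),\qquad q_0=x,
\]
and the defender blocks at $\tau_p=\inf\{t:q_t\ge p\}$. We have $v_0(\tau_p)=V_l(x)$, attained by $\Delta_t=\alpha(q_t)$. Against this intensity, every rule satisfies
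\begin{equation}\label{saddle}
x\,\E_1\int_0^\tau e^{-t}\alpha(q_t)\,dt+(1-x)l\,\E_0[e^{-\tau}]\ge U_l(x),
\end{equation}
with equality at $\tau_p$. The verification in \cite{HC} uses It\^o's formula and applies to every adapted intensity. Randomized rules are covered by conditioning on $\omega$.

The explicit formulas show that $l\mapsto V_l(x)$ is continuous and nondecreasing with range $[0,\kappa)$. Define $a>0$ by
\begin{equation}\label{a}
a(a+1)\kappa^2=2.
\end{equation}
If $\kappa\le1$ and $o=\frac{x(1-p)}{p(1-x)}\le1$, then $V_l(x)=\kappa(1-o^a)$ and $\E_0[e^{-\tau_p}]=o^{1+a}$; for the latter, see the proof of \cite[Proposition 5.1]{HC}.

We will use two elementary devices. The first is a \emph{tagged suspect}. Suppose that each bot's intensity depends only on its own signal and an independent random label. Pick a suspect uniformly at random, and let $\tau$ be the time at which the defense would block it if it never left. Then $\tau$ is a rule, with the chosen index and the other suspects' data as part of its randomization, and
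\begin{equation}\label{tag}
D=x\,\E_1\int_0^\tau e^{-t}\Delta_t\,dt,\qquad F=(1-x)\E_0[e^{-\tau}].
\end{equation}
The second is a change of measure. If $\Delta$ is deterministic and $\int\Delta_t^2dt=2y^2$ with $y>0$, the log likelihood ratio is $N(y^2,2y^2)$ under $\PP_1$. Splitting according to whether it exceeds $y^2+2yz$ gives, for every event $E$ and $z>0$,
\begin{equation}\label{CM}
\PP_1(E)\le e^{-z^2}\big(1+e^{(y+z)^2}\PP_0(E)\big).
\end{equation}

\begin{lemma}\label{beta}
(1) The function $\beta$ is convex and nonincreasing, and it vanishes on $[\kappa,\infty]$. For $x\in(0,1)$,
\[
U_l(x)=\min_{v\ge0}\{xv+(1-x)l\beta(v)\}.
\]
The minimum is attained at $v=V_l(x)$, where $\beta(v)=\E_0[e^{-\tau_p}]$.

(2) If $\kappa\le1$, then $\beta(v)=(1-v/\kappa)_+^{1+1/a}$. If $\kappa\ge1$, then $\beta(v)\ge1-2v$.

(3) We have $\beta(v)\le e^{-v^2}$. There is an absolute constant $C$ such that, for $\kappa\ge4$ and $v\le\kappa/4$,
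\[
\sqrt{\log(1/\beta(v))}\le v+C(1+\sqrt v).
\]
\end{lemma}

\begin{proof}
(1) Convexity follows by mixing rules, and $v_0(\infty)=\kappa$. The rest follows from \eqref{saddle} and its equality case.

(2) For $\kappa\le1$, eliminate $o$ from the formulas above. The second claim follows from the case $\kappa=1$, since $\beta$ is nondecreasing in $\kappa$.

(3) Put $X_t=\int_0^te^{-s}dY_s$. A bot's profit against any rule is $\E_1[X_\tau]$. Hence the rule that stops when $X$ reaches $v$ has $v_0(\tau)\le v$. Since $\langle X\rangle_\infty=1/2$, it also has $\PP_0(\tau<\infty)\le e^{-v^2}$.

For the other bound, we may assume $v\ge1$ by monotonicity. Let $v_0(\tau)\le v$ and $y=v+1$. The intensity $2ye^{-t}\le\kappa$ earns $y(1-\E_1[e^{-2\tau}])\le v$, so $\PP_1(\tau<T)\ge1/y$. Now \eqref{CM} with $z^2=\log(2y)$ gives $\PP_0(\tau<T)\ge e^{-(y+z)^2}$.
\end{proof}

Let $x\in(0,1)$ and $R/x<\kappa$, and choose $l$ with $V_l(x)=R/x$. Applying $\tau_p$ to every suspect gives $D\le R$ and $F=(1-x)\beta(R/x)$. Conversely, when the bots play the equilibrium, \eqref{saddle} and \eqref{tag} show that every defense satisfies
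\[
D+lF\ge R+l(1-x)\beta(R/x).
\]
This justifies the benchmark in Definition \ref{def}, the other cases being trivial. It also shows that $\Gamma\ge1$.

\subsection{The Uninformed Defender}

\begin{theorem}\label{main}
Let $c_*=\max_{d>0}(1-e^{-d})/\sqrt d$.

(1) If $\kappa^2\le2\sqrt5-4$, then $\Gamma(\kappa)=1$.

(2) If $\kappa^2>8$, then $\Gamma(\kappa)>1$.

(3) There is an absolute constant $C$ such that
\[
\big|\Gamma(\kappa)-c_*\sqrt{\log\kappa}\,\big|\le C\qquad\text{for all }\kappa\ge4 .
\]
\end{theorem}

\begin{proof}
The proof occupies Section 4. Part (1) follows from $\Gamma\ge1$ and Proposition \ref{weak}. Part (2) is Proposition \ref{strict}, and part (3) combines Propositions \ref{waves} and \ref{scan}.
\end{proof}

The order $\sqrt{\log\kappa}$ has a simple explanation. A wave of bots that uses a fraction $1/n$ of the discounted noise variance can hide a theft of order $R/\sqrt n$. The defender has to tolerate this theft, because the bots seen so far might be the only ones. The bound on intensities leaves room for $n\asymp\log\kappa$ waves of geometrically increasing size, and their thefts add up.

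\begin{remark}
In \cite[Section 6]{HC}, the bound $M$ is set to $100$ because the equilibrium is insensitive to it. By part (3), this insensitivity does not carry over to an unknown attack probability. The calibrated industries have $\kappa$ between about $21$ and $178$, so part (2) applies to all of them. We do not evaluate $C$, so part (3) gives no numerical value of $\Gamma$ at these parameters.
\end{remark}

\section{Proof of Theorem \ref{main}}

We prove the two lower bounds first. We then reduce the design of a defense to a problem with one suspect, and solve that problem for weak and for strong signals.

\subsection{Lower Bounds}

\begin{proposition}\label{waves}
There is an absolute constant $C$ such that $L(R)\ge R(c_*\sqrt{\log\kappa}-C)$ for $\kappa\ge4$ and $0<R\le1$.
\end{proposition}

\begin{proof}
By enlarging $C$, we may assume that $\kappa$ is large. Let $d$ be a maximizer in the definition of $c_*$, and set
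\[
n=\Big\lfloor\frac{\log\kappa-2\log\log\kappa}{d}\Big\rfloor,\qquad z=\sqrt{\log(n+1)},\qquad
y_j=\frac{\kappa e^{-jd}}{2\sqrt{n+1}},\qquad x_j=\frac R{y_j}
\]
for $1\le j\le n$, with $x_0=0$. Since $y_n\ge(\log\kappa)^2/(2\sqrt{n+1})$, we have $x_n<1$ and $z/y_n\le1/n$. Define $t_0,\dots,t_n$ by $1-e^{-2t_j}=j/(n+1)$.

In scenario $k$, the attack probability is $x_k$, and each bot independently joins wave $j\le k$ with probability $(x_j-x_{j-1})/x_k$. A bot in wave $j$ uses
\[
\Delta_t=2\sqrt{n+1}\,(y_j-z)e^{-t}\,1_{[t_{j-1},t_j)}(t)\le\kappa .
\]
For this intensity, $\int\Delta_t^2dt=2(y_j-z)^2$ and $\int e^{-t}\Delta_tdt=(y_j-z)/\sqrt{n+1}$.

Take a defense satisfying \eqref{goal}, and tag a suspect. In scenario $j$, Lemma \ref{beta}(3) gives
\[
\PP_0(\tau<t_j)\le e^{t_j}\E_0[e^{-\tau}]\le\sqrt{n+1}\,e^{-y_j^2}+o(1)\qquad(\varepsilon\to0).
\]
By \eqref{CM}, a tagged bot in wave $j$ is blocked before $t_j$ with probability at most
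\[
\frac{1+\sqrt{n+1}}{n+1}+o(1)\le\frac2{\sqrt{n+1}}+o(1).
\]
The later waves are dormant before $t_j$. Hence the other suspects' data up to $t_j$ have the same law in scenarios $j$ and $n$, and this bound also holds in scenario $n$. We sum the profits of all waves in that scenario, use $(x_j-x_{j-1})y_j\ge R(1-e^{-d})$, and let $\varepsilon\to0$:
\[
L\ge R(1-e^{-d})\frac n{\sqrt{n+1}}\Big(1-\frac1n\Big)\Big(1-\frac2{\sqrt{n+1}}\Big)=R\big(c_*\sqrt{nd}-O(1)\big).
\]
Finally, $\sqrt{nd}=\sqrt{\log\kappa}-o(1)$ as $\kappa\to\infty$.
\end{proof}

\begin{proposition}\label{strict}
If $\kappa^2>8$, then $\Gamma(\kappa)>1$.
\end{proposition}

\begin{proof}
Fix $l>0$ and $x\in(0,p)$. Write $V=V_l$, $U=U_l$ and $R=xV(x)$. We show that $L(R)>R$. We use the following facts from \cite[Section 3]{HC}, valid for $\kappa>1$. Put
\[
\bar v=\tfrac12(1-a)\kappa,\qquad c=\operatorname{erf}(\bar v)+\tfrac{2}{\kappa\sqrt\pi}e^{-\bar v^2}.
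\]
Then $p/(1-p)=cl\sqrt\pi$, and $\alpha=\kappa$ where $V\ge\bar v$. Where $V\le\bar v$,
\begin{equation}\label{alpha}
\alpha=\frac{2e^{-V^2}}{\sqrt\pi\,(c-\operatorname{erf}V)}.
\end{equation}
Where $0<V<\bar v$, we have $q(1-q)\alpha V'=-1$, and the attacker's HJB equation gives $dV(q_t)=V(q_t)dt-dY_t$. The function $U$ is $C^1$ and piecewise $C^2$, and equals $l(1-q)$ on $[p,1]$. On $(0,p)$, it satisfies $U<l(1-q)$ and $\frac12q^2(1-q)^2\alpha^2U''-U+q\alpha=0$.

\medskip
{\bf Step 1:} The equilibrium profit earned after time $t$ is $o(e^{-2t})$.

Regard \eqref{alpha} as a function of $V\in[0,\bar v]$, and put $g=\alpha-2V$ and $k=\alpha-V$. Then $\alpha'=\alpha g$. At $V=\bar v$, we have $g=a\kappa>0$ and $gk=1$ by \eqref{a}. At any point where $gk=1$, we have $\alpha g=2-g^2$, so
\[
(gk)'=\alpha g(g+k)-2k-g=-g^3.
\]
Moving to the left from $\bar v$, we conclude that $g>0$ and $gk\ge1$ on $[0,\bar v]$. The inequality of arithmetic and geometric means, used twice, gives
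\begin{equation}\label{rate}
\frac{\alpha^2}8+\frac g{2V}\ge\frac\alpha2\sqrt{\frac gV}\ge\frac{\alpha}{2\sqrt{V(\alpha-V)}}>1,\qquad 0<V\le\bar v.
\end{equation}
The left side tends to infinity as $V\downarrow0$. Hence both it and $\kappa^2/8$ are at least $1+\eta$ for some $\eta>0$.

Let $\mathcal E_t=\frac{q_t(1-x)}{x(1-q_t)}$ be the likelihood ratio. It satisfies $d\mathcal E=\alpha\mathcal E\,dY$ and is bounded before $\tau_p$. Consider $\Psi_t=\sqrt{\mathcal E_t}\,\min\{V(q_t),\bar v\}$ under $\PP_0$, up to $\tau_p$. Its drift is $-\kappa^2\Psi/8$ where $V>\bar v$, and $-\Psi$ times the left side of \eqref{rate} where $V<\bar v$. The local time term at $\bar v$ is nonincreasing. Thus $e^{(1+\eta)t}\Psi_t$ is a supermartingale up to $\tau_p$. Since $\mathcal E V$ is at most a constant times $\Psi$, the profit earned after $t$ is
\[
\rho(t):=e^{-t}\E_0[\mathcal E_tV(q_t);\,t<\tau_p]=O(e^{-(2+\eta)t}).
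\]

{\bf Step 2:} Suppose that $L(R)\le R$. Take defenses satisfying \eqref{goal} with $L=R$ and $\varepsilon\to0$. If the attack probability is $x$ and the bots play the equilibrium, the tagged blocking times $\tau$ converge in probability to $\tau_p$ in $[0,\infty]$.

Indeed, It\^o's formula gives $D+lF-U(x)=\E[\Theta(\tau)]$, where
\[
\Theta(t)=\int_0^te^{-s}\big(q_s\alpha(q_s)-l(1-q_s)\big)1_{\{q_s>p\}}ds+e^{-t}\big(l(1-q_t)-U(q_t)\big).
\]
For $q\ge p$, we have $q\alpha(q)\ge2l(1-q)$. Moreover, when $\tau_p<\infty$, the process $q$ spends positive time above $p$ immediately after $\tau_p$. Hence $\Theta$ is almost surely continuous and nonnegative on $[0,\infty]$, with its only zero at $\tau_p$. By \eqref{goal} and Lemma \ref{beta}(1), $\E[\Theta(\tau)]\to0$. The convergence follows, under both $\PP_0$ and $\PP_1$.

\medskip
{\bf Step 3:} A small late wave gives a contradiction.

The maximal inequality for $\mathcal E$ gives $\pi_0:=\PP_0(\tau_p=\infty)>0$. By convexity of $\beta$, the map $x'\mapsto\beta(R/x')$ has a Lipschitz constant $C_1>0$ near $x$. Fix a large $t$, and put $\delta=\pi_0e^{-t}/(4C_1)$ and $h=\pi_0/4$.

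Consider the attack probability $x+\delta$. Each bot independently plays the above equilibrium with probability $x/(x+\delta)$. Otherwise it is \emph{late}, and uses intensity $1_{[t,t+h)}$. Let $\tau'$ be the tagged blocking time. The observations before $t$ have the same law as in Step 2, so $\tau'\wedge t\to\tau_p\wedge t$ in probability. By \eqref{goal},
\[
\int_0^\infty e^{-s}\PP_0(\tau'>s)ds\ge\int_0^\infty e^{-s}\PP_0(\tau_p>s)ds-C_1\delta-o(1).
\]
The parts over $[0,t]$ cancel in the limit. Therefore
\[
e^{-t}\big(h+\PP_0(\tau'>t+h)\big)\ge\int_t^\infty e^{-s}\PP_0(\tau'>s)ds\ge\tfrac34\pi_0e^{-t}-o(1),
\]
and $\PP_0(\tau'>t+h)\ge\pi_0/2-o(1)$. By Girsanov's theorem and the Cauchy--Schwarz inequality, a late bot has $\tau'>t+h$ with probability at least $e^{-h}\pi_0^2/4-o(1)$. Adding the profits of the two groups and letting $\varepsilon\to0$, we obtain
\[
R\ge R-x\rho(t)+\tfrac14\pi_0^2\,\delta h\,e^{-t-2h}.
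\]
The last term is a positive constant times $e^{-2t}$. For large $t$, this contradicts Step 1.
\end{proof}

\subsection{Reduction to One Suspect}

A \emph{schedule} is a nondecreasing right-continuous step function $\xi:[0,\infty)\to(0,1]$ with finitely many jumps. We set $\xi(0-)=0$, and think of $\xi(t)$ as the mass of bots that have been woken by time $t$. A \emph{protocol} assigns a rule $\tau^\xi$ to every schedule, in such a way that $\tau^\xi\wedge t=\tau^{\xi'}\wedge t$ whenever $\xi=\xi'$ on $[0,t)$. With $t(z)=\inf\{t:\xi(t)\ge z\}$, we have
\begin{equation}\label{layer}
\int_{[0,\infty)}v_t(\tau)\,d\xi(t)=\int_0^{\xi(\infty)}v_{t(z)}(\tau)\,dz .
\end{equation}
The next proposition says that the defender may act as if he observed the schedule.

\begin{proposition}\label{reduce}
Suppose that a protocol satisfies, for every schedule,
\begin{equation}\label{two}
\text{(i)}\quad\int_{[0,\infty)}v_t(\tau^\xi)\,d\xi(t)\le L,\qquad\quad
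\text{(ii)}\quad\E_0[e^{-\tau^\xi}]\le\beta\big(R/\xi(\infty)\big).
\end{equation}
Then $L(R)\le L$.
\end{proposition}

\begin{proof}
Fix positive integers $K,J$ and numbers $h,\eta>0$, and put $t_j=jh$. A \emph{grid schedule} has values $\xi_j\in\{1/K,\dots,1\}$ on $[t_j,t_{j+1})$ and is constant after $t_{J-1}$. There are finitely many of them. Replace each $\tau^\xi$ by $\tau^\xi\wedge t_J$. This preserves (i) and adds at most $e^{-t_J}$ in (ii).

\medskip
{\bf Step 1:} A test statistic for each grid schedule.

Write $\tau=\tau^\xi$. A backward SDE with a Lipschitz driver and bounded data has a unique square-integrable solution, and solutions obey the comparison principle \cite{EPQ}. Hence there are processes $(H,Z)$, adapted to $(\omega,Y)$, with $0\le H\le\kappa$ and
\[
dH_t=\big(H_t-\kappa(1+Z_t)^+\big)dt+Z_t\,dY_t\quad(t<\tau),\qquad H_t=0\quad(t\ge\tau).
\]
We solve this equation under $\PP_0$. By Girsanov's theorem, it also holds for each suspect under every attack. Under intensity $\Delta$, the process $e^{-t}H_t+\int_0^{t\wedge\tau}e^{-s}\Delta_sds$ has drift
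\[
e^{-t}\big((1+Z_t)\Delta_t-\kappa(1+Z_t)^+\big)1_{\{t<\tau\}}\le0,
\]
with equality for $\Delta_t=\kappa1_{\{Z_t>-1\}}$. Thus $v_t(\tau)=\E_0[e^{-t}H_t]$. By Pinsker's inequality, an intensity used for time $h$ changes the law of the signal by at most $\kappa\sqrt h$ in total variation. Consequently,
\begin{equation}\label{m}
0\le m_j^\xi:=v_{t_j}(\tau)-v_{t_{j+1}}(\tau)\le\kappa h+\kappa^2\sqrt h .
\end{equation}

Now put $Q_t=Y_{t\wedge\tau\wedge T}+H_t1_{\{t<T\}}$. The same computation shows that $Q$ is a supermartingale under every attack. For an innocent suspect, $\E_0[Q_t]=v_t(\tau)$. It\^o's formula for $H^2$ bounds $\E\int_0^\tau Z_t^2dt$ uniformly over attacks. So the martingale part of $Q$ is bounded in $L^2$, uniformly over attacks. The martingale parts for different suspects are orthogonal.

Let $\bar Q^\xi$ be the average of $Q$ over the $N$ suspects, and let $I_j^\xi=\bar Q^\xi_{t_{j+1}}-\bar Q^\xi_{t_j}$. We apply Chebyshev's inequality to the martingale parts of the bots and to the independent contributions of the innocent suspects. With probability $1-O(1/N)$, uniformly in $x$ and the attack, the following hold for all grid schedules and all $j<J$:
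\begin{equation}\label{good}
\begin{gathered}
I_j^\xi\le-(1-x)m_j^\xi+\eta,\qquad \bar Q_0^\xi\le v_0(\tau^\xi)+\eta,\\
\tfrac1N\#\{i:\theta^i=0,\ \tau^\xi(\omega^i,Y^i)<T^i\}\le(1-x)\E_0[e^{-\tau^\xi}]+\eta .
\end{gathered}
\end{equation}

{\bf Step 2:} The defense.

The defender builds a grid schedule $\hat\xi$ online, starting from $\hat\xi_0=1/K$, and applies $\tau^{\hat\xi}$ to every suspect. At time $t_{j+1}$, he tests whether
\begin{equation}\label{test}
I_j^\xi>-(1-\hat\xi_j)m_j^\xi+\eta
\end{equation}
for some grid schedule $\xi$ that agrees with $\hat\xi$ on $[0,t_{j+1})$. If so, he raises $\hat\xi$ by $1/K$, unless $\hat\xi_j=1$ or $j=J-1$. The definition of a protocol makes this a nonanticipative defense.

\medskip
{\bf Step 3:} Its performance.

Suppose that \eqref{good} holds. Then \eqref{test} implies $\hat\xi_j<x$. Hence $\hat\xi(\infty)\le x+1/K$, and the test is positive at most $K$ times. Write $m_j=m_j^{\hat\xi}$. When the test is negative, $I_j^{\hat\xi}\le-(1-\hat\xi_j)m_j+\eta$. When it is positive, we still have $I_j^{\hat\xi}\le\eta$. Summing over $j$ and using \eqref{m}, we obtain
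\[
\frac1N\sum_iY^i_{\tau^i\wedge T^i}=\bar Q^{\hat\xi}_{t_J}\le v_0(\tau^{\hat\xi})-\sum_{j<J}(1-\hat\xi_j)m_j+(J+1)\eta+K(\kappa h+\kappa^2\sqrt h).
\]
Since $v_{t_J}=0$, summation by parts turns the first two terms on the right into $\int v_t(\tau^{\hat\xi})d\hat\xi(t)\le L$. The left side has expectation $D$ and a uniformly bounded second moment. So the failure of \eqref{good} contributes $O(N^{-1/2})$ to $D$. Similarly,
\[
F\le(1-x)\beta\big(R/(x+1/K)\big)+e^{-t_J}+\eta+O(1/N).
\]
By Lemma \ref{beta}(1), $x\mapsto\beta(R/x)$ is uniformly continuous on $[0,2]$. Choosing $K,h,J,\eta,N$ in this order gives \eqref{goal}.
\end{proof}

\subsection{Weak Signals}

\begin{proposition}\label{weak}
If $\kappa^2\le2\sqrt5-4$, then $L(R)\le R$ for every $R>0$.
\end{proposition}

\begin{proof}
By \eqref{a}, the assumption means that $a\ge(1+\sqrt5)/2$. Put $b=1/a$. Then
\begin{equation}\label{golden}
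b\le1,\qquad b^2(2+b)\le1,\qquad a\kappa^2\le1 .
\end{equation}
We construct a protocol satisfying \eqref{two} with $L=R$. We run the construction with $\max\{\xi,R/\kappa\}$ in place of $\xi$; values above $1$ cause no difficulty. This leaves the right side of (ii) unchanged, and by \eqref{layer} it can only strengthen (i). So assume $\xi(0)\ge R/\kappa$.

Let $\ell_t=\kappa Y_t-\kappa^2t/2$, and consider the statistic
\[
A_t=\int_{[0,t]}e^{\ell_t-\ell_s}\,d\xi(s),
\]
which is of Shiryaev--Roberts type \cite{Shi}. We define a second process $u$, starting from $u_0=1-R/(\kappa\xi(0))$. Between jumps of $\xi$, it is proportional to $e^{a\ell_t}$. At a jump of size $\delta$,
\begin{equation}\label{jump}
(A,u)\longmapsto\Big(A+\delta,\ \frac{Au+\delta}{A+\delta}\Big).
\end{equation}
The rule is $\tau=\tau^\xi=\inf\{t:u_t=1\}$. Note that \eqref{jump} preserves $A(1-u)$ and the inequality $u<1$. Between jumps,
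\[
dA=\kappa A\,dY,\qquad du=u\big(a\kappa\,dY+(1-a\kappa^2)dt\big).
\]

{\bf Step 1:} A bot that wakes at time $t_0$ does best by using intensity $\kappa$ from then on.

Before $\tau$, the process $\int_0^te^{-s}\Delta_sds+\kappa e^{-t}(1-u_t)$ has drift $e^{-t}(\Delta_t-\kappa)(1-a\kappa^2u_t)\le0$ and only downward jumps. So the conditional expected profit after any stopping time $\zeta\le\tau$ is at most $\kappa e^{-\zeta}(1-u_\zeta)$.

Compare a bot using $\Delta$ with a bot using $\kappa$. Both wake at $t_0$ and have the same noise. We mark the second bot with bars. Until one of them is blocked,
\[
\bar A_t\ge A_t,\qquad \bar u_t\le u_t\exp\Big(a\kappa\int_{t_0}^t(\kappa-\Delta_s)ds\Big).
\]
These inequalities clearly persist between jumps. They persist at jumps because $(Au+\delta)/(A+\delta)$ is nonincreasing in $A$ for $u\le1$, is increasing in $u$, and grows by a factor of at most $\lambda$ when $u$ is multiplied by $\lambda\ge1$. On $\{\bar\tau<\tau\}$, we therefore have
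\[
\kappa e^{-\bar\tau}(1-u_{\bar\tau})\le a\kappa^2e^{-\bar\tau}\int_{t_0}^{\bar\tau}(\kappa-\Delta_s)ds\le\int_{t_0}^{\bar\tau}e^{-s}(\kappa-\Delta_s)ds .
\]
Thus the first bot cannot expect to gain more after $\bar\tau$ than it gave up before $\bar\tau$.

\medskip
{\bf Step 2:} Condition (i) holds.

Under $\PP_0$, both $A_t$ and $e^{-t}A_tu_t$ are local martingales between jumps, the latter by \eqref{a}. Hence $\int_0^te^{-s}A_sds+e^{-t}A_t(1-u_t)$ is a continuous nonnegative local martingale up to $\tau$. Step 1 and Girsanov's theorem give
\[
\int v_t(\tau)\,d\xi(t)=\kappa\,\E_0\int_0^\tau e^{-s}A_s\,ds\le\kappa A_0(1-u_0)=R .
\]

{\bf Step 3:} Condition (ii) holds.

Let $\delta_t=\xi(\infty)-\xi(t)$, and put
\[
f=\frac{\delta_t}{A+\delta_t},\qquad g=\frac{Au}{A+\delta_t},\qquad w=f+g=1-\frac{A(1-u)}{A+\delta_t}.
\]
The process $w$ is continuous, starts from $1-R/(\kappa\xi(\infty))$, and equals $1$ at a finite $\tau$. By Lemma \ref{beta}(2), it suffices to show that $e^{-t}w_t^{1+b}$ is a $\PP_0$-supermartingale up to $\tau$. When $\delta_t=0$, this process is a multiple of the martingale $e^{-t+(1+a)\ell_t}$.

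When $\delta_t>0$, we have $w>0$. Between jumps, regard $f,g,w$ as functions of $\ell$, and write $s=1-w$. From $f'=-f(1-f)$ and $g'=g(a+f)$, we get
\[
w'=ag-fs,\qquad w''-w'=a(a-1)g+2afg+2f(1-f)s .
\]
The generator of $\ell$ is $(\partial^2-\partial)/(a(a+1))$. So the drift of $e^{-t}w^{1+b}$ is $-e^{-t}w^{b-1}$ times
\[
w^2-b^2\big(w(w''-w')+b(w')^2\big)=f^2\big(1-b^2(2+b)s^2\big)+fg\,(1+b-2bw),
\]
where we used $(1-f)w=g+fs$. Both terms on the right are nonnegative by \eqref{golden}. Proposition \ref{reduce} completes the proof.
\end{proof}

\subsection{Strong Signals}

\begin{proposition}\label{scan}
There is an absolute constant $C$ such that $L(R)\le R(c_*\sqrt{\log\kappa}+C)$ for $\kappa\ge4$ and $R>0$.
\end{proposition}

\begin{proof}
We again use Proposition \ref{reduce}. The letter $C$ denotes absolute constants.

\medskip
{\bf Step 1:} The protocol.

Let $X_t=\int_0^te^{-s}dY_s$ and $h(s,t)=e^{-2s}-e^{-2t}$. In the spirit of D\"umbgen and Spokoiny \cite{DS}, consider
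\[
G=\sup_{0\le s<t}\frac{X_t-X_s-h(s,t)^{1/3}}{\sqrt{h(s,t)}}.
\]
Under $\PP_0$, the process $\sqrt2X$ is a Brownian motion in the clock $1-e^{-2t}$. So $G$ is finite by L\'evy's modulus of continuity, and it is a supremum of Gaussian variables of variance $1/2$. Let $g_0\ge0$ be an absolute constant that is at least a median of $G$. The Gaussian isoperimetric inequality \cite{Bor} gives $\PP_0(G>g_0+z)\le\frac12e^{-z^2}$ for $z\ge0$. Define the nondecreasing function
\[
y(v)=g_0+\sqrt{\log(1/\beta(v))}\in[0,\infty].
\]
Together with Lemma \ref{beta}(3), this gives
\begin{equation}\label{y}
\PP_0(G>y(v))\le\tfrac12\beta(v),\qquad y(v)\le v+C(1+\sqrt v)\quad\text{for }v\le\kappa/4 .
\end{equation}
Put $\psi(t)=\min\{1,4R/\xi(t)\}$ and $t_c=\inf\{t:\int_0^te^{-s}\psi(s)ds\ge4R/\xi(t)\}\in(0,\infty]$. The rule is $\tau^\xi=\tau_1\wedge\tau_2$, where
\begin{align*}
\tau_1&=\inf\big\{t:\ X_t-X_s>y\big(R/\xi(t)\big)\sqrt{h(s,t)}+h(s,t)^{1/3}\text{ for some }s<t\big\},\\
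\tau_2&=t_c\wedge\inf\{t:\psi(t)<\omega\}.
\end{align*}
The first time scans all windows of the signal. The second blocks suspects at random when bots are numerous, and blocks everyone once the innocent users have been served long enough.

\medskip
{\bf Step 2:} Condition (ii) holds.

Let $v=R/\xi(\infty)$. By \eqref{y}, $\PP_0(\tau_1<\infty)\le\beta(v)/2$. If $v\ge1/4$, then $\tau_2=\infty$ and we are done. Otherwise $\int_0^{t_c}e^{-s}\psi(s)ds\ge4v$, whether or not $t_c$ is finite. Since $\tau_1$ and $\tau_2$ are independent under $\PP_0$, Lemma \ref{beta}(2) gives
\[
1-\E_0[e^{-\tau^\xi}]=\int_0^\infty e^{-s}\PP_0(\tau^\xi>s)ds\ge\frac12\int_0^{t_c}e^{-s}\psi(s)ds\ge2v\ge1-\beta(v).
\]

{\bf Step 3:} The range $z\le4R$ contributes at most $R(c_*\sqrt{\log\kappa}+C)$ to \eqref{layer}.

A bot that is dormant until $s$ earns $\E_1[X_{\tau^\xi\vee s}-X_s]$. By the continuity of $X$,
\begin{equation}\label{value}
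v_s(\tau^\xi)\le\E\Big[\sup_{s<t<\tau_2}\Big(y\big(R/\xi(t)\big)\sqrt{h(s,t)}+h(s,t)^{1/3}\Big)\Big],
\end{equation}
where the expectation is over $\omega$ and an empty supremum is zero.

Put $z_0=4R/\kappa$. The range $z\le z_0$ contributes at most $4R$, because $v_s\le\kappa$. For $z>z_0$, \eqref{y} and \eqref{value} give
\[
v_{t(z)}(\tau^\xi)\le R\,\Phi(z)+C\big(1+\sqrt{R/z}\big),\qquad \Phi(z)=\sup_{t>t(z)}\frac{\sqrt{h(t(z),t)}}{\xi(t)}.
\]
The integral of the second term over $(0,4R]$ is at most $CR$.

To integrate $\Phi$, we divide the levels into blocks. Given $z_{k-1}<\xi(\infty)$, let $s_{k-1}=\inf\{t:\xi(t)>z_{k-1}\}$. The supremum of $\sqrt{h(s_{k-1},t)}/\xi(t)$ over $t>s_{k-1}$ is the left limit of this function at some $s_k>s_{k-1}$, which is a jump time of $\xi$ or $\infty$. Put $z_k=\xi(s_k-)>z_{k-1}$. Then $s_k=\inf\{t:\xi(t)>z_k\}$, so the construction can be repeated until $z_k=\xi(\infty)$.

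Let $h_k=h(s_{k-1},s_k)$ and $d_k=\log(z_k/z_{k-1})$. For $z>z_{k-1}$, we have $t(z)\ge s_{k-1}$, so $\Phi(z)\le\sqrt{h_k}/z_k$. Hence
\[
\int_{z_{k-1}}^{z_k}\Phi(z)dz\le(1-e^{-d_k})\sqrt{h_k}\le\min\big\{1,\ c_*\sqrt{d_kh_k}\big\}.
\]
Over the blocks with $z_k\le4R$, we have $\sum d_k\le\log\kappa$ and $\sum h_k\le1$. At most one further block meets $(z_0,4R]$. By the Cauchy--Schwarz inequality, the integral of $\Phi$ over the levels in $(z_0,4R]$ is at most $c_*\sqrt{\log\kappa}+1$.

\medskip
{\bf Step 4:} The range $z>4R$ contributes at most $CR$.

In this range, $y(R/\xi(t))\le C$ for $t\ge t(z)$. By \eqref{value} and Fubini's theorem, the contribution is at most
\[
C\,\E\big[h(0,\tau_2)^{1/3}\,\xi(\tau_2-)\big].
\]
Put $\psi_*=4R/\xi(t_c-)$. The definition of $t_c$ gives $\int_0^{t_c}e^{-s}\psi(s)ds\le\psi_*$. Since $\psi\ge\omega$ before $\tau_2$,
\[
\xi(\tau_2-)\le\frac{4R}{\max\{\omega,\psi_*\}},\qquad h(0,\tau_2)\le2(1-e^{-\tau_2})\le\frac{2\psi_*}{\omega}.
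\]
Using also $h\le1$, we bound the expectation by
\[
4R\Big(1+\int_{\psi_*}^\infty\Big(\frac{2\psi_*}\omega\Big)^{1/3}\frac{d\omega}\omega\Big)=4R\,(1+3\cdot2^{1/3}).
\]
Steps 3 and 4 prove condition (i) with $L=R(c_*\sqrt{\log\kappa}+C)$.
\end{proof}

\section{Minimax Regret for the Original Cost}

We return to the cost $D+lF$. A defender who knows $x$ can guarantee $U_l(x)$, where $U_l(0)=U_l(1)=0$. The minimax regret per suspect is
\[
\mathcal R_N=\inf_{\text{defenses}}\ \sup_{x\in[0,1]}\ \sup_{\text{attacks}}\ \big(D+lF-U_l(x)\big).
\]
We compare it with a number that is computed from the explicit value function of \cite{HC}:
\[
R^*=\sup_{0<x<1,\ 0<\lambda\le1}\big(U_{\lambda l}(x)-\lambda U_l(x)\big).
\]

\begin{theorem}\label{regret}
For all $\kappa,l>0$ and all $N$, we have $\mathcal R_N\ge R^*>0$. If $\kappa^2\le2\sqrt5-4$, then $\lim_{N\to\infty}\mathcal R_N=R^*$.
\end{theorem}

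\begin{proof}
Lemma \ref{beta}(1) gives $U_{\lambda l}(x)-\lambda U_l(x)\ge(1-\lambda)xV_{\lambda l}(x)$. This is positive for $\lambda=1/2$ and small $x$, so $R^*>0$.

Fix $x$, $\lambda$ and a defense. Let $D,F$ be its performance when the attack probability is $x$ and the bots play the equilibrium for the false alarm cost $\lambda l$. When the attack probability is $1$, the herder can produce the same observations and the same damage by activating each bot independently with probability $x$. The regrets in these two cases are $D+lF-U_l(x)$ and $D$. By \eqref{saddle} and \eqref{tag}, their average with weights $\lambda$ and $1-\lambda$ is
\[
D+\lambda lF-\lambda U_l(x)\ge U_{\lambda l}(x)-\lambda U_l(x).
\]
This proves the lower bound.

For the upper bound, we claim that
\begin{equation}\label{claim}
(1-x)l\beta(R^*/x)\le U_l(x),\qquad x\in[0,1].
\end{equation}
We may assume that $0<x<1$ and $v:=R^*/x<\kappa$. Choose $\lambda>0$ with $V_{\lambda l}(x)=v$. If $\lambda>1$, then $v\ge V_l(x)$, and \eqref{claim} follows from Lemma \ref{beta}(1). If $\lambda\le1$, then
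\[
R^*+\lambda(1-x)l\beta(v)=U_{\lambda l}(x)\le R^*+\lambda U_l(x),
\]
which again gives \eqref{claim}. Proposition \ref{weak} with target $R^*$ now yields defenses with $D+lF\le R^*+U_l(x)+(1+l)\varepsilon$ for every $x$ and every attack.
\end{proof}

As an illustration, take the global average parameters of \cite{HC} in their original units: $M=100$, $l=1.52$, $r=0.39$ and $\sigma=4.1$. The choice $x=0.1$ and $\lambda=0.4$ gives a lower bound of approximately $0.20$ on the regret per suspect, however many suspects are observed. For comparison, the equilibrium cost at the calibrated attack probability $0.14$ is approximately $0.91$.

\section{Concluding Remark}

Without inspection results, the value of a large data set depends on how strong a signal one bot can produce. For $\kappa^2\le2\sqrt5-4$, a large population lets the defender meet a damage target as well as if he knew the attack probability. For large $\kappa$, matching the informed false alarm rates multiplies the worst-case damage by $c_*\sqrt{\log\kappa}+O(1)$.

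We have not decided whether $\Gamma(\kappa)=1$ for $2\sqrt5-4<\kappa^2\le8$, nor found the exact minimax regret for $\kappa^2>2\sqrt5-4$. The defense in Proposition \ref{reduce} tests many schedules, and we make no claim about its computational cost or its rate of convergence. It would also be of interest to find how many inspection results are needed to remove the price of calibration.

\end{document}
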